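# Mass imputation that reproduces the complete survey file: sharp requirements on the size of the big data sample

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yang and Kim (2018) argue that a probability sample completed with donors from a big data source can be analyzed as though its outcomes had been observed. We determine how many donors are needed for this to hold for every analysis at once, that is, in total variation. Suppose there are $n$ survey units, $m$ donors and $p$ covariates, and that the outcome distribution has smoothness $s$ in the covariates. For $s\le 2$, a single-donor method attains the optimal distance $n^{1/2}m^{-s/p}$. Further smoothness in the covariates alone does not help. If $s>2$ and the conditional density also has smoothness $t$ in the outcome, then $s$ is replaced by $2+(s-2)(p+2)/(p+2+s/t)$, and the resulting rate is optimal up to logarithms. The upper bounds allow covariate-dependent survey designs, any convex support and discontinuous covariate densities. The lower bounds apply to all imputation procedures.

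*Keywords:* Data integration; Hot deck; Minimax rate; Rejection sampling; Statistical matching; Total variation.

## 1 Introduction

A probability sample represents its population but may lack the study variable. A big data source may record that variable but have an unknown selection mechanism. Mass imputation combines the two by filling in an outcome for every survey unit. The completed file is then given to analysts, who apply ordinary survey methods to it.

Theorem 1 of Yang and Kim (2018) supports this practice for the nearest neighbor method of Rivers (2007); see also Yang, Kim and Hwang (2021). It says that the imputed estimator of a mean has the limiting distribution of the complete-data Horvitz–Thompson estimator. The theorem has no condition involving the number $p$ of covariates, but one is needed, because the matching bias can be of order $m^{-2/p}$ with $m$ donors (Abadie and Imbens, 2006). Viel, Truquet and Yamane (2025) prove an upper bound of that order on supports with a boundary. In the survey setting, Liu, Li and Wu (2026) show that the bias is negligible for a sample of size $n=o(m^{4/p})$. Both papers assume a Lipschitz donor density. Larger $n$ can be handled for a prespecified mean, with a correct working model (Liu, Li and Wu, 2026) or with signed local polynomial weights (Holzmann and Meister, 2024). Jin (2026) justifies several analyses from one matching without replacement when $p\le3$.

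The producer of a file does not know which analyses will be run. We therefore study the total variation distance between the laws of the imputed and complete files. When this distance vanishes, all estimators, variance estimators and tests keep their complete-data limits. Total variation bounds for outcomes borrowed from nearby covariate values appear in Sen et al. (2017), Kim et al. (2022) and Bugni, Canay and Kim (2026). Our question can also be viewed as a conditional form of sample amplification (Axelrod et al., 2020). To our knowledge, the optimal rates below are new.

We first give a single-donor method that reproduces the whole file when $n=o(m^{4/p})$ and $n$ is at most a small multiple of $m$. This strengthens the conclusion of Yang and Kim (2018) from one mean to all statistics. It covers the range of Liu, Li and Wu (2026) for negligible sampling fractions, without any smoothness of the covariate densities. In §4 we pass the $m^{4/p}$ barrier, without a parametric model, when the outcome density is smooth. In §5 we show that no procedure improves on these exponents.

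## 2 Basic Setup

### 2.1 Notation: two data sources

The population $U=\{1,\dots,N\}$ consists of independent copies $(X_i,Y_i,\delta_i)$ of $(X,Y,\delta)$. Here $X\in\mathbb R^p$, and $Y$ takes values in any measurable space. Sample B is $B=\{j:\delta_j=1\}$, and its members are called donors. We observe $(X_j,Y_j)$ for $j\in B$. The expected number of donors is $m=NP(\delta=1)\geq1$.

Sample A is a probability sample $A\subset U$ of nominal size $n$. Its record $\mathcal O_A$ contains the labels, covariates and design information of its units. Put $\mathcal Z=\{(X_i,\delta_i):i\in U\}$ and $\pi_i=P(i\in A\mid\mathcal Z)$. Let $\mathcal G$ be generated by $\mathcal Z$ and $\mathcal O_A$.

An imputation procedure is any randomized rule that produces $(Y_i^*)_{i\in A}$ from the two samples. We measure its error by

$$
\Delta=d_{\rm TV}\big[\text{law of }\{\mathcal O_A,(Y_i^*)_{i\in A}\},\ \text{law of }\{\mathcal O_A,(Y_i)_{i\in A}\}\big].
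$$

For the population mean $\mu_g=N^{-1}\sum_{i\in U}g(Y_i)$, the imputed and complete-data estimators are

$$
\hat\mu_{g,I}=\frac1N\sum_{i\in A}\frac{g(Y_i^*)}{\pi_i},\qquad
\hat\mu_{g,\rm HT}=\frac1N\sum_{i\in A}\frac{g(Y_i)}{\pi_i}.
$$

We write $|\cdot|$ for volume or cardinality. Positive constants $c$ and $C$, and those implicit in $O(\cdot)$, depend only on the quantities fixed in the assumptions.

### 2.2 Assumptions

Fix $\kappa\ge1$ and $L\ge2$.

**Assumption 1 (Ignorability).** Given $\mathcal G$, the $Y_i$ are independent with laws $P_{X_i}$, where $P_x$ is the law of $Y$ given $X=x$.

**Assumption 2 (Support).** The support $\mathcal X$ of $X$ is a known compact convex set with nonempty interior. On $\mathcal X$, the density of $X$ is at most $\kappa$, and the density of $X$ given $\delta=1$ is at least $1/\kappa$.

After an affine change of coordinates, $\mathcal X$ contains the ball of some radius $r_0>0$ about the origin and lies in the ball of radius $1/2$.

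**Assumption 3 (Design).** For all $i\in U$ and $S\subset U$, we have $\pi_i\le\kappa n/N$ and

$$
E\{\exp(|A\cap S|)\mid i\in A,\mathcal Z\}\le\exp\{\kappa(1+n|S|/N)\}.
$$

The second condition is not imposed by Yang and Kim (2018). It prevents many sampled units from competing for the same donors. When $\pi_i=O(n/N)$, it holds for every negatively associated design, since

$$
E\Big\{1(i\in A)\prod_{j\in S\setminus\{i\}}e^{1(j\in A)}\Big\}\le\pi_i\prod_{j\in S}\{1+(e-1)\pi_j\}.
$$

Examples include stratified simple random, Poisson, rejective, Sampford and pivotal sampling (Brändén and Jonasson, 2012). The same calculation covers such samples of clusters of bounded size.

**Assumption 4 (Smoothness in the covariates).** For some $0<s\le2$, there are vector functions $\xi_x$ with $\|\xi_x\|_{L^2(P_x)}\le L$ such that, whenever $\|x'-x\|\le1/L$, we have $P_{x'}\ll P_x$ and

$$
\big\|dP_{x'}/dP_x-1-(x'-x)^{\rm T}\xi_x\big\|_{L^2(P_x)}\le L\|x'-x\|^s .
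$$

This allows discrete, continuous and mixed outcomes. It requires no smoothness in $y$.

## 3 Methodology

### 3.1 Barycentric donor imputation

We draw each donor at random from a few nearby candidates whose weighted covariate mean almost equals the recipient's covariate. Barycentric weights of this kind are used by Abadie and L'Hour (2021) and Opocher (2026). Here we must also prevent reuse of donors and deal with recipients near the boundary. For $x\in\mathcal X$ and $0<\ell\le1$, define

$$
M(x,\ell)=\{u:\|u\|\le\ell,\ x\pm2u\in(1+\ell^2)\mathcal X\}.
$$

This symmetric convex set increases with $\ell$. It is a truncated version of the region introduced by Macbeath (1952).

**Step 1.** Visit the levels $\ell\in\{1,1/2,1/4,\dots\}\cap[N^{-1/p},1]$ in increasing order. At each level, examine the unserved units of $A$ in order of their labels. Serve unit $i$ if there are at most $p+1$ unreserved donors, with probability weights $w_{ij}$, such that

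$$
X_j-X_i\in M(X_i,\ell),\qquad \Big\|\sum_jw_{ij}X_j-X_i\Big\|\le\ell^2. \tag{1}
$$

Reserve all of these donors for $i$, and set $R_i=\ell$. Choices are made by a fixed measurable rule that ignores the outcomes.

**Step 2.** Independently for each served unit $i$, set $Y_i^*=Y_j$ with probability $w_{ij}$. A unit that is never served receives a fixed default value, and we set $R_i=2$.

The method does not use $s$ and has no bandwidth to choose.

### 3.2 Asymptotic results

All proofs are in the Supplementary Material.

**Theorem 1.** *Under Assumptions 1–4 with $s<p$, there are constants $c_0,C>0$ such that, whenever $n\le c_0m$, barycentric donor imputation satisfies*

$$
\Delta\le Cn^{1/2}m^{-s/p}.
$$

If $s\ge p$, we may apply the theorem with $3p/4$ in place of $s$, and $\Delta\to0$ throughout the range $n\le c_0m$. In particular, suppose $s=2$ and $n=o(m)$. Then $\Delta\to0$ if $p\le4$, or if $n=o(m^{4/p})$.

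When $\Delta\to0$, every statistic of the file has the same limiting law as with complete data. If also $n=o(N)$ and $E\{g(Y)^2\}<\infty$, then $\mu_g-E\{g(Y)\}=o_p(n^{-1/2})$. The complete-data central limit theorem for $\mu_g$, and the coverage of its Wald interval, therefore carry over. No smoothness of $g$ is needed.

For a single mean, Assumption 4 can be weakened.

**Theorem 2.** *Suppose Assumptions 1–3 hold, $\pi_i\ge n/(\kappa N)$, $n\to\infty$, $n=o(N)$ and $n\le c_0m$. Suppose the law of $g(Y)$ given $X=x$ has a finite second moment and is continuous in $x$ for the quadratic Wasserstein distance. Suppose also that $\bar g(x)=E\{g(Y)\mid X=x\}$ is Hölder of order $s\le2$, and that $n=o(m^{2s/p})$. If $n^{1/2}(\hat\mu_{g,\rm HT}-\mu_g)\to\mathcal N(0,V)$ in distribution, then so does $n^{1/2}(\hat\mu_{g,I}-\mu_g)$.*

For bounded continuous $g$, the regularity assumption of Yang and Kim (2018) implies these conditions on $g$ with $s=1$.

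## 4 Mass imputation for smooth outcome densities

Let $Y\in[0,1]$ have conditional density $f(y\mid x)$. The Hölder ball of order $s$ and radius $L$ consists of the functions whose derivatives of order less than $s$ are bounded by $L$, and whose derivatives of order $\lceil s\rceil-1$ are Hölder with exponent $s-\lceil s\rceil+1$ and constant $L$. Let $\mathcal F(s,t,L)$ be the class of conditional densities such that:

- $1/L\le f\le L$;
- each $f(y\mid\cdot)$ is in the Hölder ball of order $s$ and radius $L$;
- each $f(\cdot\mid x)$ is in the Hölder ball of order $t$ and radius $L$.

For $t=0$ the last condition is dropped. Each of these classes satisfies Assumption 4 with exponent $\min(s,2)$ and a larger constant. Define

$$
\gamma=\begin{cases}
s/p, & s\le2,\\[2pt]
2/p, & s>2,\ t=0,\\[2pt]
\dfrac1p\left\{2+\dfrac{(s-2)(p+2)}{p+2+s/t}\right\}, & s>2,\ t>0 .
\end{cases} \tag{2}
$$

In the last case, $\gamma$ increases from $2/p$ to $s/p$ as $t$ goes from $0$ to $\infty$.

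To attain this exponent, we correct the donors of §3 by rejection sampling.

**Step 1.** Use separate pools of donors to draw several proposals for each survey unit.

**Step 2.** At each proposed value $y$, estimate the ratio of $f(y\mid X_i)$ to the proposal density. The estimate can be noisy, but it must be bounded and nearly unbiased.

**Step 3.** Accept each proposal with probability proportional to its estimated ratio, and impute the first accepted value.

The use of unbiased estimates as acceptance probabilities comes from the Bernoulli factory literature (Keane and O'Brien, 1994). Our bias correction for the ratio resembles the higher-order corrections of Robins et al. (2008). The main difficulty is that many recipients must consult the same donors, while their imputed values must remain nearly independent. The full construction is in §S1.4.

**Theorem 3.** *Suppose Assumptions 1–3 hold, $s>2$, $t>0$ and $\gamma\le1/2$. For $m\ge3$ and $n\le m(\log m)^{-21}$, there is an imputation procedure such that*

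$$
\sup_{f\in\mathcal F(s,t,L)}\Delta\le C(\log m)^Cn^{1/2}m^{-\gamma}.
$$

For example, take $p=8$, $s=4$ and $t=1$. The admissible survey size grows from $m^{1/2}$ to $m^{6/7}$, up to logarithms.

The restriction $\gamma\le1/2$ costs little. If $\gamma>1/2$ and $p\ge5$, we can decrease $s$ until $\gamma=1/2$, and then $n$ may be as large as $m(\log m)^{-C}$. If $p\le4$, Theorem 1 already covers $n=o(m)$.

## 5 Lower bounds

The lower bound holds in the simplest setting, with no selection bias and simple random sampling.

**Theorem 4.** *Let $X$ be uniform on $\mathcal X$, let $\delta$ be independent of $(X,Y)$, and let $A$ be an independent simple random sample of size $n$. Let $s>0$ and $t\ge0$, with $p\ge3$ if $s>2$. There is $c>0$ such that, whenever $n\le m$ and $1/c\le m\le cN$, every imputation procedure satisfies*

$$
\sup_{f\in\mathcal F(s,t,L)}\Delta\ge c\min\{1,\ n^{1/2}m^{-\gamma}\}.
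$$

The procedure may use all outcomes in $B$, create new values, and make its imputed values dependent in any way.

Thus Theorem 1 is optimal up to a constant, and Theorem 3 is optimal up to logarithms. The case $t=0$ shows that $m^{4/p}$ is a real barrier. Without smoothness in the outcome, no number of derivatives in the covariates removes it.

**Remark 1.** A condition $n=O(m)$ is also necessary. Take the two densities $1\pm cm^{-1/2}\cos(2\pi y)$, with $c$ small. The laws of the observed data differ by at most $1/4$ in total variation. The laws of the complete files differ by at least $3/4$ once $n\ge Cm$. Hence $\Delta\ge1/4$ under one of the two.

## 6 Discussion

Equation (2) identifies the exponent that decides when a mass-imputed file can stand in for the complete one. Up to logarithms, the largest admissible survey size is $m^{\min(2\gamma,1)}$.

The guarantees are for modified donor methods, and they use the support $\mathcal X$. Some modification is needed, since nearest neighbor imputation with replacement creates detectable ties in a continuous outcome once $n^2/m\to\infty$. The lower bound concerns the whole file, and a single prespecified mean can be easier to estimate. The procedure of §4 uses $m$ and the constants in the assumptions. It is meant to establish the rate and has not been tested numerically. Removing its logarithmic factors and adapting to $(s,t)$ remain open.

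## References

Abadie, A. and Imbens, G. W. (2006). Large sample properties of matching estimators for average treatment effects. *Econometrica* 74, 235–267.

Abadie, A. and L'Hour, J. (2021). A penalized synthetic control estimator for disaggregated data. *J. Amer. Statist. Assoc.* 116, 1817–1834.

Axelrod, B., Garg, S., Sharan, V. and Valiant, G. (2020). Sample amplification: increasing dataset size even when learning is impossible. *ICML*. arXiv:1904.12053.

Brändén, P. and Jonasson, J. (2012). Negative dependence in sampling. *Scand. J. Statist.* 39, 830–838.

Bugni, F. A., Canay, I. A. and Kim, D. (2026). Approximating an ideal experiment with induced order statistics. arXiv:2603.07255.

Ewald, G., Larman, D. G. and Rogers, C. A. (1970). The directions of the line segments and of the $r$-dimensional balls on the boundary of a convex body in Euclidean space. *Mathematika* 17, 1–20.

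Gill, R. D. and Levit, B. Y. (1995). Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli* 1, 59–79.

Holzmann, H. and Meister, A. (2024). Multivariate root-n-consistent smoothing parameter free matching estimators and estimators of inverse density weighted expectations. arXiv:2407.08494.

Jin, Y. (2026). When does inexact matching ensure balance and inference without adjustment? arXiv:2610.10873.

Keane, M. S. and O'Brien, G. L. (1994). A Bernoulli factory. *ACM Trans. Model. Comput. Simul.* 4, 213–219.

Kim, I., Neykov, M., Balakrishnan, S. and Wasserman, L. (2022). Local permutation tests for conditional independence. *Ann. Statist.* 50, 3388–3414.

Liu, Z., Li, P. and Wu, C. (2026). Bias and variance of nearest-neighbour mass imputation estimators for integrating probability and nonprobability samples. arXiv:2612.29607.

Macbeath, A. M. (1952). A theorem on non-homogeneous lattices. *Ann. of Math.* 56, 269–293.

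Nesterov, Y. and Nemirovskii, A. (1994). *Interior-Point Polynomial Algorithms in Convex Programming*. SIAM.

Opocher, G. (2026). Learning where to look: the geometry of data combination and collection. arXiv:2607.04885.

Rivers, D. (2007). Sampling for web surveys. *Proc. Joint Statistical Meetings*.

Robins, J., Li, L., Tchetgen Tchetgen, E. and van der Vaart, A. (2008). Higher order influence functions and minimax estimation of nonlinear functionals. *IMS Collections* 2, 335–421.

Sen, R., Suresh, A. T., Shanmugam, K., Dimakis, A. G. and Shakkottai, S. (2017). Model-powered conditional independence test. *NeurIPS*.

Viel, S., Truquet, L. and Yamane, I. (2025). Convergence rate for nearest neighbour matching: geometry of the domain and higher-order regularity. arXiv:2504.21633.

Yang, S. and Kim, J. K. (2018). Integration of survey data and big observational data for finite population inference using mass imputation. arXiv:1807.02817.

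Yang, S., Kim, J. K. and Hwang, Y. (2021). Integration of data from probability surveys and big found data for finite population inference using mass imputation. *Survey Methodology* 47, 29–58.

# Supplementary Material

## S1 Proofs

Throughout, $h=m^{-1/p}$.

### S1.1 Two lemmas

**Lemma S1.** *Let $x\in\mathcal X$, $0<\ell\le1$ and $M=M(x,\ell)$.*

*(a) If $x'\in\mathcal X$, $\ell'\le\ell$ and $x'+M(x',\ell')$ meets $x+M$, then $x'\in x+4M$.*

*(b) There is $\bar x$ with $\|\bar x-x\|\le\ell^2$ and $\bar x+M/4\subset\mathcal X\cap(x+M)$.*

*(c) $\int_{\mathcal X}|M(x,\ell)|^{-2}\,dx\le C\ell^{-2p}$.*

*Proof.* Put $\mathcal K=(1+\ell^2)\mathcal X$.

(a) This is the argument of Ewald, Larman and Rogers (1970). Write $z=x+u=x'+u'$ with $u\in M$ and $u'\in M(x',\ell)$. The points $z+u'=x'+2u'$, $z-u'=x'$ and $x-2u$ lie in $\mathcal K$. Hence

$$
x\pm\tfrac23u'=\tfrac23(z\pm u')+\tfrac13(x-2u)\in\mathcal K .
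$$

So $u'\in3M$, and $x'-x=u-u'\in4M$.

(b) Take $\bar x=\frac34x+\frac14x/(1+\ell^2)$. Then $\|\bar x-x\|\le\ell^2/8$. The points $x\pm4(\bar x-x)$ are multiples of $x$ by factors in $[0,1+\ell^2]$, so $\bar x-x\in M/2$. For $u\in M$, convexity gives

$$
\bar x+\frac{u}{2(1+\ell^2)}=\frac34x+\frac14\,\frac{x+2u}{1+\ell^2}\in\mathcal X .
$$

Both inclusions follow.

(c) We use the existence of a self-concordant barrier (Nesterov and Nemirovskii, 1994, Ch. 2). There is a $C^3$ function $\Phi$ on the interior of $\mathcal K$, with positive definite Hessian and the following two properties, where $\vartheta$ depends only on $p$:

- $x+u\in\mathcal K$ whenever $u^{\rm T}\nabla^2\Phi(x)u<1$;
- $\nabla\Phi(x)^{\rm T}(z-x)\le\vartheta$ for all $z\in\mathcal K$.

For $x\in\mathcal X$, the ball of radius $r_0\ell^2$ about $x$ lies in $\mathcal K$. So $\|\nabla\Phi(x)\|\le\vartheta/(r_0\ell^2)$. The map $\Psi(x)=x+4\ell^2\nabla\Phi(x)$ is therefore bounded on $\mathcal X$, uniformly in $\ell$. It is injective because it is the gradient of a strictly convex function.

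By the first property, $M$ contains the ellipsoid $\{u:u^{\rm T}\nabla\Psi(x)u<\ell^2\}$. Hence $|M|^{-2}\le C\ell^{-2p}\det\nabla\Psi(x)$. Finally, $\int_{\mathcal X}\det\nabla\Psi=|\Psi(\mathcal X)|\le C$. ∎

**Lemma S2.** *Under Assumptions 2 and 3, there is $c_0>0$ such that, for $n\le c_0m$ and $0<\theta<2p$,*

$$
E\sum_{i\in A}R_i^\theta\le C_\theta\,nm^{-\theta/p}.
$$

*Proof.* We first bound the crowding of sampled units. Consider a region of volume $v$ that may depend on $X_i$, and let $K_i$ count the units of $A$ with covariates in it. Given $X_i$, the set $S$ of population units in the region has size stochastically at most $1+\mathrm{Bin}\{N,\min(1,\kappa v)\}$. Since $n\le N$, it follows that $E\{\exp(\kappa n|S|/N)\mid X_i\}\le Ce^{Cnv}$. Assumption 3 and Markov's inequality give

$$
P(i\in A,\ K_i\ge k\mid X_i)\le C(n/N)\exp(Cnv-k). \tag{S1}
$$

Now fix a level $\ell$ and condition on $X_i=x$. Put $M=M(x,\ell)$, and let $K_i$ refer to the region $x+4M$. By Lemma S1(a), at most $(p+1)K_i$ donors in $x+M$ have been reserved when $i$ is examined at level $\ell$.

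By John's theorem, $\bar x+M/4$ contains an ellipsoid centered at $\bar x$ with volume at least $c|M|$. Map this ellipsoid affinely to the unit ball. Take the $2p$ balls of radius $1/(4\sqrt p)$ centered at plus or minus one half of the coordinate vectors, and map them back. Each resulting set has volume at least $c|M|$. Every closed half-space with $\bar x$ on its boundary contains one of these sets.

Suppose each set contains more than $(p+1)K_i$ donors. Then each contains an unreserved donor, so by separation $\bar x$ lies in the convex hull of the unreserved donors in $\bar x+M/4$. Carathéodory's theorem and Lemma S1(b) then give (1), so $R_i\le\ell$.

The number of donors other than $i$ in each set is binomial, with mean at least $2c'm|M|$ for a constant $c'>0$. By Chernoff's bound, one of these counts is at most $c'm|M|$ with probability at most $Ce^{-cm|M|}$. This event is determined by $\mathcal Z$, so intersecting it with $\{i\in A\}$ multiplies the bound by $\kappa n/N$. Apply (S1) with $k=c'm|M|/(p+1)$, and take $c_0$ small. We obtain

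$$
P(i\in A,\ R_i>\ell\mid X_i=x)\le C\frac nNe^{-cm|M|}\le C\frac nN\,(m|M|)^{-2}.
$$

By Lemma S1(c), $E\sum_{i\in A}1(R_i>\ell)\le Cn(h/\ell)^{2p}$. Also,

$$
R_i^\theta\le(2h)^\theta+\sum_{\ell\ge h}(2\ell)^\theta\,1(R_i>\ell),
$$

where the sum is over levels. Since $E|A|\le\kappa n$ and $\theta<2p$, summing the geometric series proves the lemma. ∎

### S1.2 Proof for Theorem 1

The reserved sets are disjoint and determined by $\mathcal G$. Given $\mathcal G$, the $Y_i^*$ are therefore independent. A served unit has law $\bar P_i=\sum_jw_{ij}P_{X_j}$. If $R_i\le1/L$, then (1) and Assumption 4 give

$$
\|d\bar P_i/dP_{X_i}-1\|_{L^2(P_{X_i})}\le LR_i^2+LR_i^s\le2LR_i^s .
$$

So the squared Hellinger distance between the conditional laws of $Y_i^*$ and $Y_i$ is at most $CR_i^{2s}$. The same bound is trivial when $R_i>1/L$, which includes unserved units.

Squared Hellinger distance is subadditive over products, and Hellinger distance dominates total variation. By Jensen's inequality and Lemma S2 with $\theta=2s$,

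$$
\Delta\le C\Big(E\sum_{i\in A}R_i^{2s}\Big)^{1/2}\le Cn^{1/2}m^{-s/p}.\qquad∎
$$

### S1.3 Proof for Theorem 2

If $p=1$ and $s=2$, replace $s$ by $1$. The rate condition still holds, because $n\le c_0m$. We may therefore assume $s<2p$.

Given $\mathcal G$, use the quantile coupling, independently over $i$, to pair $g(Y_i^*)$ with a variable $g_i'$ that has the conditional law of $g(Y_i)$. The squared Wasserstein distance is convex, and $\mathcal X$ is compact. Hence there is a bounded function $\omega$, with $\omega(0+)=0$, such that

$$
E[\{g(Y_i^*)-g_i'\}^2\mid\mathcal G]\le\omega(R_i).
$$

By (1) and Taylor's theorem, $|E\{g(Y_i^*)-g_i'\mid\mathcal G\}|\le CR_i^s$.

Let $D=n^{1/2}N^{-1}\sum_{i\in A}\pi_i^{-1}\{g(Y_i^*)-g_i'\}$. Lemma S2 gives

$$
E|E(D\mid\mathcal G)|\le Cn^{1/2}m^{-s/p}\to0,\qquad
E\,\mathrm{var}(D\mid\mathcal G)\le\frac CnE\sum_{i\in A}\omega(R_i)\to0 .
$$

Thus $D=o_p(1)$. The variable $N^{-1}\sum_{i\in A}\pi_i^{-1}g_i'$ has the law of $\hat\mu_{g,\rm HT}$. Finally, $\mu_g$ may be replaced by the constant $E\{g(Y)\}$ in both limits, since their difference is $O_p(N^{-1/2})=o_p(n^{-1/2})$. ∎

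### S1.4 Proof for Theorem 3

We may assume that $m$ is large. Put

$$
a=p+s/t,\qquad J=\lceil\log^2m\rceil,\qquad m_1=m/J^6,\qquad H_0=(J/m_1)^{1/a}.
$$

The condition $\gamma\le1/2$ implies $p\ge5$ and $(s-2)/(a+2)<1/2$. Terms of order $e^{-cJ}$ are smaller than any power of $1/m$ and will be absorbed in other error terms.

**Part 1: proposals.** Assign each donor independently and uniformly to one of $J^6$ pools. We use $J$ *proposal pools*, $J^5$ *screening pools*, and one *reserve pool* for each of the $O(\log m)$ bandwidths defined below.

For $r=1,\dots,J$, run the method of §3.1 with the $r$th proposal pool. For unit $i$ this gives weights, a radius and a value $y_{ir}$. Let $R_{ir}$ be the larger of that radius and $h$. For a small constant $c_*\le1$ chosen in Part 3, define

$$
H_{ir}=(R_{ir}^2H_0^a/c_*)^{1/(a+2)}. \tag{S2}
$$

Call the round $(i,r)$ *regular* if $H_{ir}\le H_0$. In that case $R_{ir}\le H_{ir}$. In any other round, replace $y_{ir}$ by an independent uniform variable on $[0,1]$.

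Given $\mathcal G$ and the pools, all proposals are independent, with densities at most $L$. The bandwidths we use are $H_0$ and the possible values of (S2) below $H_0$. Each such bandwidth $H$ satisfies

$$
H\ge m^{-(p+2)/\{p(a+2)\}},\qquad\text{so that}\qquad m_1H^p\ge m^c. \tag{S3}
$$

In Parts 2 and 3 we condition on $\mathcal G$, the pools and all proposals.

**Part 2: queries.** A query $(x,y,H)$ estimates the Taylor polynomial $q$ of $f(y\mid\cdot)$ at $x$, of degree $\lceil s\rceil-1$. For a polynomial in $z$ of this degree, let $\|\cdot\|_H$ be its largest absolute coefficient in powers of $(z-x)/H$. We construct $\hat q_H$ such that, conditionally on everything revealed earlier,

$$
\|E\hat q_H-q\|_H\le CH^s,\qquad\|\hat q_H\|_H\le C(H_0/H)^a. \tag{S4}
$$

Each round $(i,r)$ makes at most $3J^2$ queries, all at $(x,y)=(X_i,y_{ir})$. All rounds are run, whatever is accepted, so the list of queries is fixed in advance. Assign screening pools greedily, so that two queries have different pools whenever

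$$
\|x-x'\|\le2H_0\quad\text{and}\quad|y-y'|\le2H_0^{s/t}. \tag{S5}
$$

Let $D$ be the dimension of the space of polynomials of degree less than $s$. Fix small disjoint balls $V_1,\dots,V_D$ inside the ball of radius $r_0$ about the origin, centered at a unisolvent set. Choose them small enough that interpolation on any tuple with one point in each ball has uniformly bounded Lagrange polynomials. The balls $W_l=(1-H)x+HV_l$ lie in $\mathcal X$ and within distance $H$ of $x$. Interpolation on a tuple with one point in each $W_l$ is uniformly bounded in $\|\cdot\|_H$.

Choose an interval $I\subset[0,1]$ of length $H^{s/t}$ containing $y$. Choose $\varphi$ supported on $I$, with $|\varphi|\le C/|I|$, such that integrating any polynomial of degree less than $t$ against $\varphi$ gives its value at $y$. Then, uniformly in $z$,

$$
\int\varphi(y')f(y'\mid z)\,dy'=f(y\mid z)+O(H^s). \tag{S6}
$$

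To *test* a screening donor $j$ is to ask whether $Y_j\in I$, and to reveal $Y_j$ only if it is. In that case the donor is *found*. Let $Q_j$ be the union of the intervals on which $j$ has been tested so far.

Each test concerns one outcome and is chosen from past information, so the likelihood of the history factorizes over donors. Given the history, the unfound donors therefore have independent outcomes. Their densities are $f(\cdot\mid X_j)/G_j$ outside $Q_j$, where

$$
G_j=1-\int_{Q_j}f(y'\mid X_j)\,dy' .
$$

The query takes $n_H=\lceil c\,m_1H^p\rceil$ disjoint tuples of unfound donors from its screening pool, choosing donors in order of their labels. It also takes one tuple of unused donors from the reserve pool for $H$. Every tuple has one donor in each $W_l$. We require $|Q_j|\le1/(2L)$ for the screening donors taken, so that $G_j\ge1/2$. The pool assignment (S5) ensures that $I\cap Q_j=\emptyset$.

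For each screening donor $j$ taken, interpolate the indicators $1(Y_{j'}\notin Q_j)$ over the reserve donors $j'$. Let $\hat G_j$ be the value of this interpolant at $X_j$. The function $z\mapsto1-\int_{Q_j}f(y'\mid z)\,dy'$ is Hölder of order $s$ with bounded norm. So $|\hat G_j|\le C$ and $E\hat G_j=G_j+O(H^s)$.

Now test the screening donors on $I$. By independence and (S6),

$$
E\{\hat G_j\varphi(Y_j)\}=\frac{G_j+O(H^s)}{G_j}\int\varphi(y')f(y'\mid X_j)\,dy'=q(X_j)+O(H^s).
$$

Interpolate the values $\hat G_j\varphi(Y_j)$ on each screening tuple, and average over the $n_H$ tuples. The result has the bias stated in (S4).

The number of donors found is a sum of independent indicators, with mean at most $Cn_H|I|\le CJ$. It exceeds a suitable multiple of $J$ with probability at most $e^{-J}$, and in that case we replace the result by zero. This defines $\hat q_H$. The replacement changes the mean by $O(e^{-J}/|I|)$, and it ensures

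$$
\|\hat q_H\|_H\le\frac{CJ}{n_H|I|}\le C(H_0/H)^a .
$$

This proves (S4). The queries of one round use different screening pools and different reserve tuples. They are therefore independent given the history at the start of that round.

If a query cannot be carried out, the procedure returns default values for the whole file. For the analysis we use an auxiliary procedure that instead answers such a query with $q$ itself. Then (S4) always holds. Part 4 shows that the two procedures differ with negligible probability.

**Part 3: acceptance.** Consider a regular round and drop its indices. For a function $\phi$ of the covariates, put

$$
\bar\Lambda\phi=\sum_jw_j\phi(X_j),\qquad\Lambda\phi=\phi(x)-\bar\Lambda\phi .
$$

Write $f=f(y\mid x)$, $\bar f=\bar\Lambda f(y\mid\cdot)$ and $d=f-\bar f$. Thus $\bar f$ is the proposal density at $y$. By (1) and Taylor's theorem,

$$
d=O(R^2),\qquad\Lambda q=d+O(R^s),\qquad\bar\Lambda q=\bar f+O(R^s).
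$$

For a polynomial $\phi$ and any bandwidth $H'\in[R,1]$, (1) also gives

$$
|\Lambda\phi|\le C(R/H')^2\|\phi\|_{H'},\qquad|\bar\Lambda\phi|\le C\|\phi\|_{H'}.
$$

We first estimate $1/\bar f$. Average $J$ independent versions of $\bar\Lambda\hat q_{H_0}$, and clip the average to $[1/(2L),2L]$. By (S4) and Hoeffding's inequality, the result has mean $\bar f+O(H_0^s)$. From $J$ independent such variables $F_1,\dots,F_J$, form

$$
\hat\iota=\frac1{2L}\sum_{k=0}^J\prod_{l=1}^k\Big(1-\frac{F_l}{2L}\Big).
$$

Each factor lies in $[0,1-1/(4L^2)]$. Hence $0\le\hat\iota\le2L$ and $E\hat\iota=1/\bar f+O(H_0^s)$.

Take two independent estimates $\hat\iota_1,\hat\iota_2$ of this kind, and two further queries $\hat q_H$ and $\hat q_{H_0}$. Define

$$
\hat\rho=1+\hat\iota_1\,\Lambda\hat q_H+\hat\iota_2\,\Lambda\hat q_{H_0}\,(1-\hat\iota_1\,\bar\Lambda\hat q_H).
$$

By (S2) and (S4),

$$
|\hat\rho-1|\le C(R/H)^2(H_0/H)^a=Cc_*,
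$$

where $C$ does not depend on $c_*$. Choose $c_*\le1/C$, and accept the proposal with probability $\hat\rho/2$.

To compute the mean of $\hat\rho$, write

$$
e_k=1-\bar fE\hat\iota_k,\qquad E\Lambda\hat q_H=d+d_1,\qquad E\Lambda\hat q_{H_0}=d+d_0 .
$$

Then $e_k=O(H_0^s)$, $d_1=O(R^2H^{s-2})$ and $d_0=O(R^2H_0^{s-2})$. Every product in $\hat\rho$ has independent factors, so

$$
\begin{aligned}
\bar fE\hat\rho-f
&=-d+(1-e_1)(d+d_1)+(1-e_2)(d+d_0)\{e_1+O(H^s)\}\\
&=(1-e_1)d_1+e_1(d_0-e_2d-e_2d_0)+O(R^2H^s)\\
&=O(R^2H^{s-2}+R^2H_0^{2s-2}).
\end{aligned}
$$

By (S3), $H\ge m^{-2/a}$, so $H_0^{2s-2}\le H^{s-2}$ for large $m$. The acceptance probability is therefore within $CR^2H^{s-2}$ of the ideal value $f/(2\bar f)$. This ideal value lies in $[1/4,3/4]$.

In an irregular round, average $J$ versions of $\hat q_{H_0}(x)$, clip as above, and accept with probability equal to the result divided by $2L$. The ideal value is now $f/(2L)\in[1/(2L^2),1/2]$, and the error is $O(H_0^s)$. Here $R^2>c_*H_0^2$ and $H_{ir}>H_0$, so this error is again $O(R^2H_{ir}^{s-2})$.

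Let $Y_i^*$ be the first accepted proposal for unit $i$, or the default value if none is accepted. Compare this with an ideal procedure, which makes independent decisions with the ideal probabilities. In the ideal procedure, each round accepts with probability at least $1/(2L)$, and an accepted value has density exactly $f(\cdot\mid X_i)$. Its file is therefore within $\kappa n\{1-1/(2L)\}^J$ of the complete file in total variation.

For Bernoulli laws with means $u$ and $v$, the Kullback–Leibler divergence is at most $(u-v)^2/\{v(1-v)\}$. By the chain rule, the expected divergence between the auxiliary and ideal sequences of decisions is at most

$$
C\sum_{r=1}^JE\sum_{i\in A}R_{ir}^4H_{ir}^{2s-4}
\le CJ\,n\,m_1^{-\theta/p}(J/m_1)^{2(s-2)/(a+2)},\qquad\theta=4+\frac{4(s-2)}{a+2}.
$$

Here we applied Lemma S2 to each proposal pool, which is allowed because $n\le c_0m_1$ and $\theta<6<2p$. Since $\theta/p+2(s-2)/(a+2)=2\gamma$, the right side is at most $C(\log m)^Cnm^{-2\gamma}$. Pinsker's inequality gives the claimed bound for the auxiliary procedure.

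**Part 4: supply of donors.** We claim that, outside an event of probability $O(m^Ce^{-cJ})$, the following statements hold for all $i\in A$, all bandwidths $H$ and all pools.

(i) At most $C(nH^p+J)$ units of $A$ lie within $2H$ of $X_i$. This follows from (S1).

(ii) Each ball $W_l$ associated with $(X_i,H)$ contains at least $2n_H$ donors from each pool. This follows from (S3) and Chernoff's bound, if the constant in $n_H$ is small.

(iii) Each round satisfies (S5) with at most $CJ^2$ rounds. Indeed, the proposals are conditionally independent with bounded densities. By (i), the conditional mean of this count is at most $1+CJ(nH_0^p+J)H_0^{s/t}\le CJ^2$, and Chernoff's bound applies.

(iv) Among the first $2n_H$ donors of a screening pool in any ball in (ii), at most $n_H$ are ever found. To see this, let $Q_j^*$ be the union of the intervals of all listed queries whose $x$ is within $H_0$ of $X_j$. By (i),

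$$
|Q_j^*|\le CJ^3(nH_0^p+J)H_0^{s/t}\le CJ^{10}n/m+o(1)=o(1).
$$

A donor can be found only if $Y_j\in Q_j^*$. Given $\mathcal G$, the pools and the proposals, these events are independent and have probability $o(1)$. Chernoff's bound applies again.

In the union bounds, the sum over $i\in A$ costs a factor $O(n)$, because $\pi_i\le\kappa n/N$. This proves the claim.

On this event, (iii) shows that each query conflicts with at most $CJ^4<J^5$ others, so the greedy assignment of pools succeeds. By (ii) and (iv), there are enough unfound donors, and their sets $Q_j\subset Q_j^*$ are small enough. By (i), at most $CJ^3(nH^p+J)<n_H$ reserve donors are taken from any one ball, so the reserve pools also suffice. Every query can be carried out, and the actual and auxiliary procedures agree. ∎

### S1.5 Proof for Theorem 4

We compare the two files through an integration by parts over a prior, as in the van Trees inequality (Gill and Levit, 1995). The test function is designed so that no choice of imputed values can match the complete-data identity.

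**Part 1: a family of densities.** Fix a cube of side $H_*\le1$ inside $\mathcal X$. For $h\le H\le H_*$, place $\lfloor H_*/H\rfloor^p$ disjoint cubes of side $H$ inside it, with corners $x_k$. Divide $[0,1/2]$ into bins of length $b$, indexed by $l$, where $1/(2b)$ is an integer.

Let $\eta$ and $\zeta$ be nonzero smooth functions with values in $[0,1]$, compactly supported in $(0,1)^p$ and $(0,1)$ respectively. With $v=(x-x_k)/H$, put

$$
\psi_k(x)=\eta(v)\,(1,v^{\rm T},\|v\|^2)^{\rm T},\qquad
\zeta_l(y)=\zeta(y/b-l+1),\qquad\zeta_*(y)=2\zeta(2y-1).
$$

For $\sigma_{kl}\in[-1,1]^{p+2}$, define

$$
f_\sigma(y\mid x)=1+\alpha\sum_{k,l}\sigma_{kl}^{\rm T}\psi_k(x)\{\zeta_l(y)-b\zeta_*(y)\}.
$$

For small $\alpha$, this is a conditional density with values in $[1/2,2]$. It belongs to $\mathcal F(s,t,L)$ if $\alpha\le c\min(H^s,b^t)$.

Put $\beta=c_1(h/H)^2$. We show that there are small constants $c_1,c_2\in(0,1)$ such that

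$$
H^pb\le c_2\min(\beta/m,\ \beta^2)\quad\Longrightarrow\quad\sup_\sigma\Delta\ge c\min(1,\ n^{1/2}\alpha\beta). \tag{S7}
$$

Decreasing $\alpha$ shrinks the family, so we may assume $n^{1/2}\alpha\beta\le1$. The hypothesis of (S7) also gives $nH^pb\le1$.

**Part 2: a bounded test function.** Give $\sigma$ the uniform prior, and let $\omega(u)=\prod_{r=1}^{p+2}(1-u_r^2)$. Let $\Gamma$ be the symmetric matrix such that

$$
(1,v^{\rm T},\|v\|^2)\,\Gamma\,(1,v'^{\rm T},\|v'\|^2)^{\rm T}=\beta-\|v-v'\|^2 .
$$

Its entries are bounded. For any file $z_i=(X_i,y_i)$, $i\in A$, define

$$
S_{kl}=n^{-1/2}\sum_{i\in A}\zeta_l(y_i)\Gamma\psi_k(X_i),\qquad
T=\sum_{k,l}\nabla\omega(\sigma_{kl})^{\rm T}S_{kl},\qquad
V=\sum_{k,l}\|S_{kl}\|^2 .
$$

Let $\chi_0$ be smooth with values in $[0,1]$, equal to one on $[-1,1]$ and zero outside $[-2,2]$. For a constant $C_1$ chosen below, put $\chi=\chi_0(T/C_1)\,1(V\le C_1)$. Let $F$ be the vector field in $\sigma$ with blocks $F_{kl}=\chi\,\omega(\sigma_{kl})S_{kl}$. Since $V$ does not depend on $\sigma$,

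$$
\operatorname{div}F=\chi T+\frac{1(V\le C_1)}{C_1}\,\chi_0'(T/C_1)\sum_{k,l}\omega(\sigma_{kl})\,S_{kl}^{\rm T}\nabla^2\omega(\sigma_{kl})S_{kl}.
$$

This is a function of $\sigma$ and the file, bounded by a constant. Write $E^*$ and $E$ for expectations with the imputed and complete files, including the prior. Then

$$
|E^*\operatorname{div}F-E\operatorname{div}F|\le C\sup_\sigma\Delta. \tag{S8}
$$

The block $F_{kl}$ vanishes on the boundary of the cube for $\sigma_{kl}$, so integration by parts has no boundary terms. The imputation rule does not depend on $\sigma$. The relevant likelihood is therefore $\prod_{j\in B}f_\sigma(Y_j\mid X_j)$ for the imputed file, and $\prod_{j\in A}f_\sigma(Y_j\mid X_j)$ for the complete file. With $Z_j=(X_j,Y_j)$ and $Z_i^*=(X_i,Y_i^*)$, we obtain

$$
-E^*\operatorname{div}F=\frac{\alpha}{n^{1/2}}E^*\Big\{\chi\sum_{i\in A}\sum_{j\in B}K(Z_i^*,Z_j)\Big\},\qquad
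-E\operatorname{div}F=\frac{\alpha}{n^{1/2}}E\Big\{\chi\sum_{i,j\in A}K(Z_i,Z_j)\Big\},
$$

where

$$
K(z,z')=\sum_{k,l}\omega(\sigma_{kl})\,\psi_k(x)^{\rm T}\Gamma\psi_k(x')\,
\frac{\zeta_l(y)\{\zeta_l(y')-b\zeta_*(y')\}}{f_\sigma(y'\mid x')}.
$$

For each $z$, at most one term of this sum is nonzero.

**Part 3: the imputed file.** The factor $\psi_k(x)^{\rm T}\Gamma\psi_k(x')$ is at most $\beta$. It is positive only if $\|x-x'\|^2<\beta H^2=c_1h^2$. Hence, for all values of $y$ and $y'$,

$$
K(z,z')\le2\beta\,1(\|x-x'\|^2\le c_1h^2)+Cb\,1(x,x'\text{ in the same cube}).
$$

The right side is nonnegative and involves only covariates. The term $j=i$ is present with probability $m/N$, and $mH^p\ge1$. Therefore

$$
-E^*\operatorname{div}F\le\alpha n^{1/2}\{2\beta(m/N+Cc_1^{p/2})+CmH^pb\}. \tag{S9}
$$

**Part 4: the complete file.** Since $\zeta_l\zeta_*=0$, the diagonal terms satisfy $0\le K(z,z)\le2\beta$. Direct integration gives $EK(Z_i,Z_i)\ge c_3\beta$, where $c_3>0$ does not depend on $c_1$, $c_2$ or $C_1$.

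Given $\sigma$, the $Z_i$ are independent. Moreover, $EK(z,Z_j)=0$ for every $z$, because $\zeta_l-b\zeta_*$ integrates to zero. We also have

$$
|K(z,z')|\le C\,1(\text{same cube})\{1(\text{same bin})+b\}.
$$

It follows that $EK(Z_i,Z_j)^2\le CH^pb$ for $i\ne j$, and $|EK(Z_i,z')|\le CH^pb$ for every $z'$. Expanding the square gives

$$
E\Big\{\sum_{i\ne j}K(Z_i,Z_j)\Big\}^2\le C\{n^2H^pb+n^3(H^pb)^2\}\le Cn^2H^pb .
$$

Consequently,

$$
-E\operatorname{div}F\ge\alpha n^{1/2}\{c_3\beta-2\beta P(\chi<1)-C(H^pb)^{1/2}\}. \tag{S10}
$$

It remains to control the cutoff. Counting pairs in the same cube and bin gives $EV\le C(1+nH^pb)\le C$. Given $\sigma$, the statistic $T$ is a normalized sum of bounded independent variables. Its conditional variance is at most $C$. Its conditional mean is $n^{1/2}\sum_{k,l}\tau_{kl}$, where

$$
\tau_{kl}=\frac1{|\mathcal X|}\iint\nabla\omega(\sigma_{kl})^{\rm T}\Gamma\psi_k(x)\,\zeta_l(y)\{1+\alpha\,\psi_k(x)^{\rm T}\sigma_{kl}\,\zeta_l(y)\}\,dx\,dy .
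$$

The $\tau_{kl}$ are independent and bounded by $CH^pb$, and there are at most $C/(H^pb)$ of them. Under the prior, $E\nabla\omega(\sigma_{kl})=0$, and $E\{\sigma_{kl}\nabla\omega(\sigma_{kl})^{\rm T}\}$ is $-E\omega(\sigma_{kl})$ times the identity matrix. Since $0\le\psi_k(x)^{\rm T}\Gamma\psi_k(x)\le\beta$, we get $|E\tau_{kl}|\le C\alpha\beta H^pb$. Hence

$$
ET^2\le C(1+n\alpha^2\beta^2+nH^pb)\le C .
$$

By Markov's inequality, we can choose $C_1$ so that $P(\chi<1)\le c_3/8$. Next choose $c_1$, $c_2$ and the upper bound on $m/N$ to be small. Then (S10) is at least $c_3\alpha\beta n^{1/2}/2$, and (S9) is at most $c_3\alpha\beta n^{1/2}/4$. Together with (S8), this proves (S7).

**Part 5: choice of scales.** In each case below, the hypothesis of (S7) holds for large $m$ and $f_\sigma\in\mathcal F(s,t,L)$.

- If $s\le2$, take $H=h$, let $b$ be a small constant, and put $\alpha=ch^s$. Then $\alpha\beta\asymp m^{-s/p}$.
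- If $s>2$ and $t=0$, take $H=H_*$, let $\alpha$ be a small constant, and take $b$ as small as (S7) requires. Then $\alpha\beta\asymp m^{-2/p}$.
- If $s>2$ and $t>0$, put $a=p+s/t$. Take $H=c\,h^{(p+2)/(a+2)}$, $b\asymp H^{s/t}$ and $\alpha=cH^s$. For large $m$, we have $H\ge h$. We also have $\beta\ge c_1m^{-2/p}\ge1/m$, because $p\ge3$. The hypothesis of (S7) thus reduces to $H^{a+2}\le c'h^{p+2}$ for a constant $c'>0$, which holds for small $c$. Finally, $\alpha\beta\asymp h^2H^{s-2}\asymp m^{-\gamma}$.

These are the three cases of (2). ∎
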